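# Overlapping Group Sparsity via the Dual Norm: Shorter Proofs and Smaller Formulations

Claude

*Autonomous unpublished manuscript*

## Abstract

Lim and Wright showed that the latent $k$-group support norm has a compact extended formulation when the group intersection graph has small treewidth. We give a short, self-contained proof. Two recurrences evaluate the dual norm using only maxima and $\ell_q$ norms. Writing one inequality for each operation gives the formulation, and adding up Hölder's inequality over the operations shows that it is exact. For $m$ groups on $n$ variables and any tree decomposition of width $tw$, the size is $O(2^{O(tw)}(mk+n))$, a bound they obtained only for chains. The same recurrences prove their running time for best $k$-group approximation, without a concavity claim in the original analysis that fails in general.

## 1 Introduction

Many sparsity-inducing penalties are defined by choosing a set of simple vectors, called atoms, and taking their convex hull as the unit ball. Signed coordinate vectors give the $\ell_1$ norm. Unit vectors with at most $k$ nonzeros give the $k$-support norm [1], and unit vectors supported on one group from a collection $\mathcal G$ give the latent group lasso [7]. The *latent $k$-group support norm* $\Omega_{\mathrm{LG}(k)}$ of Rao et al. [12] includes all three. Its unit ball is

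$$\operatorname{conv}\{x\in\mathbb R^n:\ \|x\|_p\le 1,\ C_{\mathcal G}(\operatorname{supp}x)\le k\},\tag{1}$$

where $C_{\mathcal G}(A)$ is the least number of groups that cover $A$.

Lim and Wright [9] showed that this norm is NP-hard to compute for $p>1$, but tractable when the overlaps between the $m$ groups have a tree decomposition of small width $tw$. Their main theorem [9, Theorem 4.1] models the constraint $\Omega_{\mathrm{LG}(k)}(x)\le\mu$ with $O(2^{O(tw)}(mk^2+n))$ variables and inequalities, and with $O(2^{O(tw)}(mk+n))$ when the decomposition is a chain. The construction assigns indices to bags and passes budgets between compatible choices of groups. It uses four kinds of auxiliary variables and seven families of inequalities, with three more families at branching nodes. Its correctness is argued through the extreme points of the lifted set.

In this paper, we work with the dual norm instead. It satisfies two recurrences: one decides whether to use a group, and the other divides the allowed number of groups between two families that do not overlap. Our formulation has one variable for each operand in this computation and one norm inequality for each operation. Exactness follows from a telescoping sum. The proof needs no assignment of indices to bags, no compatibility conditions, and no analysis of extreme points.

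The resulting size is $O(2^{O(tw)}(mk+n))$ for every tree decomposition (Theorem 4.1), which implies both bounds above. We likewise reduce $m^3$ to $m^2$ for the ordered weighted norm of [9]. Along the way we prove the other algorithmic result of that paper, the running time for best $k$-group approximation (Theorem 3.5).

**Related Work.** The closest work is [9], which is the source of the problem and of the idea of sending an $\ell_p$ budget through a dynamic program. Its running time analysis treats the table entries as concave in the number of groups. Appendix A shows that they need not be. Other dynamic programs for the approximation problem are due to Baldassarre et al. [3], for acyclic intersection graphs, and Bah et al. [2], for incidence graphs of bounded treewidth.

Our tools have well-known precedents. Branching, splitting into independent parts, and caching on a boundary is the scheme of recursive conditioning [5]. Lemma 3.2 and its pair-counting proof are folklore for knapsack problems on trees, and a saving of this kind appears in Tamir [13]. Martin et al. [10] derive linear extended formulations from dynamic programs. Hertrich and Loho [6] and Kolman et al. [8] derive them from monotone circuits that compute the support function of a polytope. Lemma C.1 is this principle for circuits of $\ell_p$ norms. Our contribution is to apply these ideas to the dual norm, and we prove each of them in the form we need.

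**Notation and Preliminaries.** The $m$ groups in $\mathcal G$ are nonempty subsets of $[n]$ that cover $[n]$. A *family* is a subset $H\subseteq\mathcal G$, and $U(H)$ is the union of its groups. We take $1\le k\le m$ and $p,q\in[1,\infty]$ with $1/p+1/q=1$. The restriction of $y$ to $A\subseteq[n]$ is $y_A$, and an empty vector has norm zero. Running times count arithmetic operations at unit cost.

## 2 Overlapping Group Norms and Their Duals

The dual of a norm $\Omega$ is $\Omega^*(y)=\max\{\langle x,y\rangle:\Omega(x)\le1\}$. It suffices to maximize over atoms, so (1) and the duality of $\ell_p$ and $\ell_q$ give the familiar formula (compare [11])

$$\Omega^*_{\mathrm{LG}(k)}(y)=\max\{\|y_{U(S)}\|_q:\ S\subseteq\mathcal G,\ |S|=k\}.\tag{2}$$

We may require $|S|=k$ because adding a group cannot decrease the objective.

The LGS-OWL norm of [9] extends the ordered weighted $\ell_1$ norm [4] to overlapping groups. It depends on a positive nondecreasing function $h$ on $[m]$, and its atoms are the nonzero $x$ with $\|x\|_p\le h(C_{\mathcal G}(\operatorname{supp}x))^{-1/q}$. Since $h$ is nondecreasing, these are exactly the nonzero atoms of $\mathrm{LG}(s)$ scaled by $h(s)^{-1/q}$, for $s\in[m]$. Hence

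$$\Omega^*_{\text{LGS-OWL}}(y)=\max_{s\in[m]}\ h(s)^{-1/q}\,\Omega^*_{\mathrm{LG}(s)}(y).\tag{3}$$

## 3 A Dynamic Program for the Dual Norm

We evaluate (2) by building $\mathcal G$ from smaller families. For $q=2$, this also solves the best $k$-group approximation problem

$$\min_x\ \|y-x\|_2^2\quad\text{subject to}\quad C_{\mathcal G}(\operatorname{supp}x)\le k.\tag{4}$$

Indeed, the best $x$ supported on $U(S)$ agrees with $y$ there and has error $\|y\|_2^2-\|y_{U(S)}\|_2^2$. The proofs for this section are in Appendix B.

### 3.1 Assembling the Groups from a Tree Decomposition

The *intersection graph* joins two groups when they overlap. A *tree decomposition* of it is a tree whose nodes are labeled by families, called *bags*, such that:

- the bags containing any one group form a nonempty subtree;
- any two overlapping groups share a bag.

Its width $tw$ is the largest bag size minus one. As in [9], we are given a decomposition with at most $m$ bags.

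Root the tree, and let the *top* of a group be the bag nearest the root that contains it. Process the bags from the leaves upward, with each bag $X$ passing one family to its parent:

1. **Merge.** Unite the nonempty families received from the children, one at a time. If there are none, start with the empty family.
2. **Insert.** Add the groups whose top is $X$, one at a time.

Each group is inserted once, and the root ends with $\mathcal G$. For a family $H$ formed by a single merge or insertion at $X$, define its *boundary* as $\partial H=X\setminus H$. Set $\partial\emptyset=\emptyset$. Every boundary has at most $tw+1$ groups.

**Lemma 3.1.** *Whenever $H_1$ and $H_2$ are merged, $U(H_1)\cap U(H_2)=\emptyset$. For each family $H$ formed, every group outside $H$ that meets $U(H)$ belongs to $\partial H$.*

**Lemma 3.2.** *The sum of $\min(k,|H_1|)\cdot\min(k,|H_2|)$ over all merges is at most $2mk$.*

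### 3.2 Two Recurrences

For disjoint families $H,Y$ and $0\le s\le|H|$, define

$$F(H,Y,s)=\max\{\|y_{U(S)\setminus U(Y)}\|_q:\ S\subseteq H,\ |S|=s\}.$$

This is the most that $s$ groups of $H$ can collect after the indices covered by $Y$ have been removed. We have $F(\emptyset,\emptyset,0)=0$ and $F(\mathcal G,\emptyset,k)=\Omega^*_{\mathrm{LG}(k)}(y)$.

Write $a\oplus b=\|(a,b)\|_q$. The updates for inserting $G$ into $H$ and for merging $H_1$ with $H_2$ are

$$F(H\cup\{G\},Y,s)=\max\bigl\{F(H,Y,s),\ \ \|y_{G\setminus U(Y)}\|_q\oplus F(H,Y\cup\{G\},s-1)\bigr\},\tag{5}$$

$$F(H_1\cup H_2,Y,s)=\max_{s_1+s_2=s}\ F(H_1,Y,s_1)\oplus F(H_2,Y,s_2).\tag{6}$$

An alternative is omitted if it calls $F$ with its last argument out of range.

**Proposition 3.3.** *Equations (5) and (6) hold at every insertion and merge, respectively. Moreover, $F(H,Y,s)=F(H,Y\cap\partial H,s)$ whenever $H$ is empty or is one of the families formed.*

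We therefore compute only the entries with $Y\subseteq\partial H$ and $s\le\min(k,|H|)$.

We record the computation as a *circuit*, that is, a directed acyclic graph. It has an input node $i$ with value $|y_i|$ for each $i\in[n]$. Every other node is a *gate*, which performs one maximum or one $\ell_q$ norm in (5) or (6) and has an incoming arc from each operand. The constant $0$ is a gate with no operands. The output node is $F(\mathcal G,\emptyset,k)$. The graph does not depend on $y$.

**Proposition 3.4.** *The circuit has $O\bigl(2^{tw}(mk+(tw+1)n)\bigr)$ nodes and arcs.*

Evaluating the circuit gives the running time stated in [9, Theorem 3.5].

**Theorem 3.5.** *Problem (4) can be solved in $O(2^{O(tw)}(mk+n))$ time from a tree decomposition of width $tw$. If the intersection graph is a tree, it can be solved in $O(mk+n)$ time.*

## 4 Extended Formulations from the Dynamic Program

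All values in the circuit are nonnegative, so a maximum is an $\ell_\infty$ norm. Thus every gate $v$ applies a norm $N_v$ to its operands. The dual norm $N_v^*$ is $\ell_1$ for a maximum and $\ell_p$ for an $\ell_q$ gate.

Fix $\mu\ge0$ and introduce a variable $b_e\ge0$ for each arc $e$. The *budget* of a node $v$ is the linear expression

$$B_v=\sum_{e\text{ leaving }v}b_e\ +\ \begin{cases}\mu&\text{if $v$ is the output,}\\0&\text{otherwise.}\end{cases}$$

The whole formulation is

$$|x_i|\le B_i\quad\text{for each input }i,\qquad\quad N_v^*\bigl((b_e)_{e\text{ entering }v}\bigr)\le B_v\quad\text{for each gate }v.\tag{7}$$

This system is linear for $p\in\{1,\infty\}$ and second-order conic for $p=2$. The main theorem, proved in Appendix C, follows by applying Hölder's inequality at each node and summing.

**Theorem 4.1.** *A vector $x$ satisfies $\Omega_{\mathrm{LG}(k)}(x)\le\mu$ if and only if (7) holds for some $b\ge0$. For every tree decomposition of width $tw$, the system has*

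$$O\bigl(2^{tw}(mk+(tw+1)n)\bigr)=O\bigl(2^{O(tw)}(mk+n)\bigr)$$

*variables and inequalities. The same bound holds for the total number of occurrences of variables.*

By (3), the ordered weighted norm needs only one more gate.

**Corollary 4.2.** *For every tree decomposition of width $tw$, the constraint $\Omega_{\text{LGS-OWL}}(x)\le\mu$ has an extended formulation of size $O(2^{O(tw)}(m^2+n))$.*

## 5 Discussion and Extensions

Treewidth is used only to make the circuit small. The passage from the circuit to (7) does not involve groups, so it applies to any penalty whose dual can be evaluated by maxima and $\ell_q$ norms of the $|y_i|$. Since $\mu$ enters (7) linearly, it can be treated as a variable, and the formulation handles penalized problems as well as constrained ones. The size can also be made $O(2^{O(tw)}mk+n)$, with no width factor on $n$, as explained at the end of Appendix C.

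## A A Dynamic Programming Example

Let $G_0=\{1,2,3\}$ and $G_j=\{j,j+3\}$ for $j=1,2,3$. The intersection graph is a star. Take the root bag $\{G_0\}$ with three children $\{G_0,G_j\}$. The procedure inserts each $G_j$ into an empty family, merges these into $H=\{G_1,G_2,G_3\}$, and then inserts $G_0$.

For $q=2$ and $y$ the all-ones vector, $F(H,\emptyset,s)^2=2s$ and $F(H,\{G_0\},s)^2=s$. By (5),

$$F(\mathcal G,\emptyset,s)^2=0,\ 3,\ 4,\ 6\qquad\text{for } s=0,1,2,3.$$

This sequence is not concave. It occurs as the row $\mathtt T(X,\emptyset,\cdot)$ in the table of [9] if we place above the root a bag $X$ holding one new, disjoint group. The proof of [9, Proposition 3.4] uses concavity of such rows to perform each convolution in $O(k)$ time. Lemma 3.2 avoids this step by bounding the total cost of performing all convolutions directly.

## B Proofs for the Dynamic Program

**Proof of Lemma 3.1.** Two overlapping groups share a bag, and both tops lie on the path from that bag to the root. So one top is an ancestor of the other, or equal to it. By the subtree property, the group with the higher top lies in every bag between the two tops, inclusive.

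The family passed upward by a bag consists of the groups whose tops are in its subtree. Groups received from different children of $X$ therefore cannot overlap. This proves the first claim.

Now let $H$ be formed at $X$, and let $G'\notin H$ overlap $G\in H$. The top of $G$ is at or below $X$, so the top of $G'$ is above, at, or below $X$. In the first two cases $X$ lies between the tops, which gives $G'\in X\setminus H=\partial H$. In the last case $G'$ comes from a child whose family has not yet been merged into $H$. Then no insertion has yet occurred at $X$, so $G$ comes from a different child. This is impossible. $\square$

**Proof of Lemma 3.2.** Keep each family as a list, appending at an insertion and concatenating at a merge. Every family is then an interval of the final list of $m$ groups.

Charge a merge to all pairs consisting of one of the last $\min(k,|H_1|)$ groups of $H_1$ and one of the first $\min(k,|H_2|)$ groups of $H_2$. No pair is charged twice, since its members stay in the same family afterward. The positions in a charged pair differ by less than $2k$, and there are at most $2mk$ such pairs. $\square$

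**Proof of Proposition 3.3.** For disjoint sets $A,A'$ we have $\|y_{A\cup A'}\|_q=\|y_A\|_q\oplus\|y_{A'}\|_q$, and $\oplus$ is nondecreasing in each argument.

In (5), a choice of groups either omits $G$ or equals $S\cup\{G\}$ with $S\subseteq H$ and $|S|=s-1$. In the latter case, the indices collected are the disjoint union of $G\setminus U(Y)$ and $U(S)\setminus U(Y\cup\{G\})$.

In (6), a choice splits into $S_1\subseteq H_1$ and $S_2\subseteq H_2$, which cover disjoint sets by Lemma 3.1.

Finally, by the same lemma, groups in $Y\setminus\partial H$ do not meet $U(H)$. Dropping them from $Y$ does not change $F(H,Y,s)$. $\square$

**Proof of Proposition 3.4.** Each step has at most $2^{tw+1}$ choices of $Y$. Fix one.

Inserting $G$ takes $O(k+|G|)$ nodes and arcs, because the gate $\|y_{G\setminus U(Y)}\|_q$ is shared by all $s$. A merge takes $O(1)$ nodes and arcs for each pair $(s_1,s_2)$. With $a_j=\min(k,|H_j|)\ge1$, there are at most $(a_1+1)(a_2+1)\le4a_1a_2$ pairs. By Lemma 3.2, the total is $O\bigl(2^{tw}(mk+\sum_G|G|)\bigr)$.

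For an index $i$, consider the first insertion of a group containing $i$. By Lemma 3.1, all other groups containing $i$ lie in the boundary of the family just formed. Hence $i$ lies in at most $tw+2$ groups, and $\sum_G|G|\le(tw+2)n$. $\square$

**Proof of Theorem 3.5.** Take $q=2$ and store squared values, so that $\oplus$ becomes addition. One traversal of the decomposition gives the tops, steps, and boundaries. Each $Y$ has $O(tw+1)$ members, as does the list of groups containing any index $i$. So locating an entry and testing whether $i\in U(Y)$ take time polynomial in $tw$. By the count in Proposition 3.4, we can build and evaluate the circuit in $O(2^{O(tw)}(mk+n))$ time.

Now trace maximizing alternatives back from the output, selecting $G$ whenever the second alternative of (5) is used. This visits one entry per step and returns a maximizer $S$ of (2), which solves (4).

If the intersection graph is a tree, each index lies in at most two groups, so the graph can be built in $O(m+n)$ time. Root it and replace each group by the bag holding that group and its parent, if any. This is a decomposition of width at most one. $\square$

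## C Proofs for the Extended Formulation

The following lemma holds for any circuit in which each gate applies an $\ell_r$ norm, $1\le r\le\infty$, possibly with positive weights on its operands. Let $f_v=f_v(y)$ be the value of node $v$, and let $o$ be the output.

**Lemma C.1.** *The set $K$ of all $x$ that satisfy (7) for some $b\ge0$ is compact and convex, and $\max_{x\in K}\langle x,y\rangle=\mu f_o(y)$ for every $y$.*

*Proof.* Order the nodes so that each gate comes before its operands. Then $B_v$ involves only $\mu$ and arcs that enter earlier nodes. By induction along this order, (7) bounds every variable. The solutions $(x,b)$ thus form a compact convex set, and so does their projection $K$.

Fix $y$. For any solution, Hölder's inequality gives

$$x_iy_i\le B_if_i\quad\text{at each input }i,\qquad\quad\sum_{e=(u,v)}b_ef_u\le B_vf_v\quad\text{at each gate }v.\tag{8}$$

Add these inequalities over all nodes and expand the budgets:

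$$\langle x,y\rangle+\sum_{\text{all }e=(u,v)}b_ef_u\ \le\ \sum_uB_uf_u\ =\ \mu f_o+\sum_{\text{all }e=(u,v)}b_ef_u.$$

Hence $\langle x,y\rangle\le\mu f_o$.

To attain this bound, visit the nodes in the order above. On reaching a gate $v$, its budget $B_v\ge0$ is already fixed. By the duality of $N_v$ and $N_v^*$, we can choose the variables on its incoming arcs to satisfy (7) with equality in (8). They can be taken nonnegative, since all $f_u\ge0$ and $N_v^*$ ignores signs. At an input, set $x_i=B_i\operatorname{sign}(y_i)$. Every inequality in (8) is now tight, so $\langle x,y\rangle=\mu f_o$. $\square$

**Proof of Theorem 4.1.** By (2) and Proposition 3.3, $f_o=\Omega^*_{\mathrm{LG}(k)}$. By Lemma C.1, every linear function has the same maximum on $K$ as on $\{x:\Omega_{\mathrm{LG}(k)}(x)\le\mu\}$. Both sets are compact and convex, so they are equal.

System (7) has one inequality per node. Each $x_i$ occurs once, and each $b_e$ occurs only in its sign constraint and at the two ends of $e$. Proposition 3.4 gives the size. $\square$

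**Proof of Corollary 4.2.** Build the circuit with $k=m$. It contains $F(\mathcal G,\emptyset,s)=\Omega^*_{\mathrm{LG}(s)}(y)$ for every $s\in[m]$. Add the weighted maximum (3) as a new output gate, with incoming arcs $e_1,\dots,e_m$. Its inequality in (7) is $\sum_s h(s)^{1/q}b_{e_s}\le\mu$. Now argue as in the proof of Theorem 4.1. $\square$

**Removing the Width Factor on $n$.** Call two indices equivalent if they lie in the same groups. By the last paragraph of the proof of Proposition 3.4, a class is determined by one insertion and a subset of the resulting boundary. There are therefore at most $2^{tw+1}m$ classes. Compute the $\ell_q$ norm of each class with one gate, using $n$ arcs in all. Feed these values into the circuit for the instance with one index per class, which has the same intersection graph. The output is unchanged, so Lemma C.1 gives formulations of size $O(2^{O(tw)}mk+n)$ for $\mathrm{LG}(k)$ and $O(2^{O(tw)}m^2+n)$ for LGS-OWL.
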